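# THE ADMISSIBLE NUMBER OF LAGS IN ADDITIVE MODELS FOR PANELS OF TIME SERIES

Claude

*Autonomous unpublished manuscript*

This paper asks how many lagged responses a nonparametric additive panel model with time effects can contain before the one-dimensional rate of convergence is lost. We consider $n$ independent and identically distributed series with values in $[0,1]$, observed over $T\le n$ periods. The components have bounded second derivatives, the errors are homoskedastic martingale differences, and the transition densities are bounded above and below. The largest number of lags for which the minimax rate for the components is $(nT)^{-2/5}$ is of order $(\log n)^2$. If the transition densities are also uniformly Lipschitz in the current value, the order is $(\log n)^2$ for fixed $T$ and $(\log n)^3$ when $T$ is at least twice the number of lags. A constant factor beyond these thresholds, the minimax risk decays at best logarithmically, and the sum of the components has no uniformly consistent estimator. The results rest on upper and lower bounds for the smallest eigenvalue of the additive design whose exponents agree up to constants.

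## 1. INTRODUCTION

The attraction of additive models is that a function of many variables can be estimated as accurately as a function of one (Stone, 1985). Mammen, Støve, and Tjøstheim (2009), henceforth MST, carried this principle over to panels with time effects and lagged responses. For a fixed number $p$ of covariables their smooth backfitting estimator has the one-dimensional rate, with no assumption of stationarity or mixing. In an autoregression $p$ is a lag order, and one would like to let it grow with the sample. We determine how fast it may grow.

The model is

$$Y^{it}=\sum_{j=1}^p m_j(Y^{i,t-j})+\eta_t+\varepsilon^{it}\qquad(i=1,\dots,n;\ t=1,\dots,T),\tag{1.1}$$

with unknown functions $m_j$ and unknown constants $\eta_t$. MST point to one obstacle for large $p$: their estimator discards observations whose covariables leave a fixed cube. We remove this obstacle by considering responses in $[0,1]$. What remains is concurvity, the possibility that a nontrivial additive function of the lags is nearly constant. It is measured by the eigenvalue $\kappa$ that Assumption (A6) of MST requires to be positive.

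If all transition densities are at least $b$, the joint density of the lags is at least $b^p$. The classical comparison with an independent design (cf. Stone, 1985) then gives $\kappa\ge b^p$, which permits of order $\log n$ lags. For independent observations, on the other hand, $\kappa$ does not decrease with $p$ at all. We show that the worst case lies strictly between these two. It depends on the length of the panel and on the smoothness of the transitions.

| Transition densities | Panel length | Worst-case order of $\log(1/\kappa)$ | Admissible order of $p$ for $T\le n$ |
|---|---|---|---|
| bounded above and below | any $T$ | $p^{1/2}$ | $(\log n)^2$ |
| also Lipschitz | $T$ fixed | $p^{1/2}$ | $(\log n)^2$ |
| also Lipschitz | $T\ge 2p$ | $p^{1/3}$ | $(\log n)^3$ |

Work on models of growing dimension usually controls $\kappa$, or a restricted version of it, by assumption. See Gregory, Mammen, and Wahl (2021) for sparse additive regression and Kock and Tang (2019) for linear panels with many lags. Ferrere, Gamboa, and Loubes (2026) allow polynomially many additive components under bounds on the joint density that are uniform in the dimension. The closest earlier work on the eigenvalue itself is Guo and Zhang (2022), who bound it for Gaussian copulas by the smallest eigenvalue of the underlying correlation matrix. Borichev, Sodin, and Weiss (2017) study a related question, the absence of spectral gaps in aperiodic finitely valued stationary processes. We know of no earlier result that gives the order of $\log(1/\kappa)$ under bounds on the transition densities alone.

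Several tools are borrowed. One of our examples uses a variant of the noise-shaping filter of Güntürk (2003). Another uses a chain of coupled coordinates, the mechanism behind the exponential lower bounds for linear systems in Tsiamis and Pappas (2021). Our cube root bound follows the complex analytic strategy of Borwein and Erdélyi (1997), which De, O'Donnell, and Servedio (2017) and Nazarov and Peres (2017) applied to trace reconstruction. Here the unknown coefficients are functions, so a version for systems of arbitrary dimension is needed.

Section 2 states the assumptions, the eigenvalue bounds, and their consequence for the speed of backfitting. Section 3 treats the minimax risk. Section 4 lists what remains open. Section 5 contains a general bound for analytic linear systems, and all proofs are collected in Section 6.

## 2. CONCURVITY OF LAGGED RESPONSES

### 2.1. The Model and Three Settings

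We observe $Y^{it}\in[0,1]$ for $1\le i\le n$ and $1-p\le t\le T$, where $n\ge2$. We put $N=nT$ and write $Y_t$ for the series of a generic individual. The norm of $L_2[0,1]$ is $\|\cdot\|$, and $\langle f,g\rangle=\int_0^1fg$, without complex conjugation. Euclidean norms are denoted by $|\cdot|$.

Fix $0<b<1$ and $L>0$. We use the following conditions on model (1.1).

**(C1)** The individual series are independent and identically distributed. Given $(Y^{is}:s<t)$, the error $\varepsilon^{it}$ has mean zero and constant variance $\sigma^2$.

**(C2)** The functions $m_j$ are twice continuously differentiable, with $\|m_j''\|_\infty\le L$ and $\int_0^1m_j=0$.

**(C3)** For $1-p\le t\le T$ and every history $(Y_s:s<t)$, the conditional density $q_t$ of $Y_t$ satisfies $b\le q_t\le1/b$ on $[0,1]$.

**(C4)** For all such $t$ and all histories, $|q_t(y)-q_t(y')|\le L|y-y'|$.

Condition (C1) is Assumption (A1) of MST for model (1.1). As there, the conditional distribution of the errors may depend on the past in any way that preserves its first two moments. We consider three settings, each with its own exponent $\alpha$.

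**(S1)** (C1)–(C3) hold, $T$ is arbitrary, and $\alpha=1/2$.

**(S2)** (C1)–(C4) hold, $T\le T_0$ for a fixed $T_0$, and $\alpha=1/2$.

**(S3)** (C1)–(C4) hold, $T\ge2p$, and $\alpha=1/3$.

For given $p$ and $T$, let $\mathcal P$ be the class of laws that the setting allows. The letters $c,C$ denote positive constants that depend only on $b$, $L$, and, in (S2), $T_0$. Their values may change from one occurrence to the next.

### 2.2. The Smallest Eigenvalue

For $g=(g_1,\dots,g_p)$ with $\int_0^1g_j=0$ put

$$G_t=\sum_{j=1}^pg_j(Y_{t-j}),\qquad Q(g)=\frac1T\sum_{t=1}^T\operatorname{Var}(G_t),\qquad \kappa=\inf\Big\{Q(g):\sum_j\|g_j\|^2=1\Big\}.$$

Up to a factor between $b$ and $1/b$, this is the infimum in Assumption (A6) of MST for the given $T$.

**THEOREM 1.** *In each of the settings (S1)–(S3),*

$$c\exp(-Cp^\alpha)\le\inf_{P\in\mathcal P}\kappa\le C\exp(-cp^\alpha).$$

The lower bound uses only the conditions on $q_t$. It therefore applies to the lags of any process that satisfies them, whether or not (1.1) holds.

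The following heuristic may help in reading the proof. A run of $k$ atypical observations has probability at least $e^{-Ck}$. A feedback that keeps $G_t$ of size $e^{-k}$ must withstand such runs, so it can only operate on the time scale $k$. To reduce one sum by the factor $e^{-k}$ takes about $k$ such time units, or $k^2$ lags. In a long panel about $k$ sums have to be controlled at once, which takes $k^3$ lags. Without (C4), the feedback can use $k$ frequencies of the transition density in parallel, and $k^2$ lags again suffice.

### 2.3. The Speed of Backfitting

Consider functions of $(Y_{t-1},\dots,Y_{t-p},t)$, with $t$ uniform on $\{1,\dots,T\}$, and the corresponding norm $\|\cdot\|_P$. Let $\mathcal H_0$ be the centered functions of $t$, and let $\mathcal H_j$ be the centered square integrable functions of the $j$th lag. Write $\Pi_j$ for the orthogonal projection of $\mathcal H=\mathcal H_0+\dots+\mathcal H_p$ onto $\mathcal H_j$. One cycle of the population version of the MST algorithm multiplies the error by

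$$S=(I-\Pi_0)(I-\Pi_p)\cdots(I-\Pi_1).$$

Let $a_*$ be the smallest integer $a$ for which the operator norm of $S^a$ is at most $1/2$.

**COROLLARY 1.** *In each of the settings (S1)–(S3), $\|S\|\le1-c\exp(-Cp^\alpha)$ for all $P\in\mathcal P$, and*

$$c\exp(cp^\alpha)\le\sup_{P\in\mathcal P}a_*\le C\exp(Cp^\alpha).$$

At the end of their Section 2.5, MST leave open whether $\|S\|$ stays away from one as $T$ grows. For fixed $p$ and under (C1)–(C3), it does. The passage from $\kappa$ to $S$ is a standard argument for alternating projections (cf. Smith, Solmon, and Wagner, 1977). The new information is the dependence on $p$.

## 3. MINIMAX RISK

Besides the components we consider their sum $m_+=m_1+\dots+m_p$. Up to the time effect, $m_+(y)$ is the expected response after the series has stayed at level $y$. In a linear model its slope is the sum of the autoregressive coefficients. Define

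$$R=\inf_{\widehat m}\sup_{P\in\mathcal P}\max_{j\le p}\mathrm E\|\widehat m_j-m_j\|,\qquad R_+=\inf_{\widehat m_+}\sup_{P\in\mathcal P}\mathrm E\|\widehat m_+-m_+\|,$$

where the infima run over all estimators.

**THEOREM 2.** *In each of the settings (S1)–(S3),*

$$R\ge cN^{-2/5}+c\min\big\{e^{cp^\alpha}N^{-1/2},(\log N)^{-3}\big\},\qquad R_+\ge c\min\big\{e^{cp^\alpha}N^{-1/2},1\big\}.$$

*If in addition $T\le n$, then*

$$R\le C\big(N^{-2/5}+e^{Cp^\alpha}N^{-1/2}\big),\qquad R_+\le pR.$$

The condition $T\le n$ is weaker than the growth condition (A2′) of MST. The upper bound is attained by undersmoothing all components and then smoothing each one again, as in Horowitz, Klemelä, and Mammen (2006). The exponential factor multiplies only a term of parametric order. For this reason nothing is lost in the rate below the threshold.

**COROLLARY 2.** *In each of the settings (S1)–(S3), there are constants $0<c_1<c_2$ such that the following holds for $T\le n$.*

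*(i) If $p\le c_1(\log n)^{1/\alpha}$, then $cN^{-2/5}\le R\le CN^{-2/5}$, and $R_+\to0$ as $n\to\infty$.*

*(ii) If $p\ge c_2(\log n)^{1/\alpha}$, then $R\ge c(\log n)^{-3}$ and $R_+\ge c$.*

The laws used for the lower bounds have bounded errors and constant time effects. Their transition densities are infinitely differentiable in all arguments and can be taken as close to the uniform density as desired.

## 4. SUMMARY AND EXTENSIONS

Under bounds on the transition densities, the one-dimensional rate of MST extends to a squared or cubed logarithmic number of lags. No estimator extends it further, uniformly over the model.

The lower bounds also hold for distributed lag models with Gaussian errors. Take the covariables to be the lags of an external process with one of the laws $P_0$ of Section 6, and let the errors be independent standard normal variables, independent of that process. Inequality (6.8) remains true, and the proof is unchanged.

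Our results concern the components and their sum. They do not say that prediction at typical histories is difficult. They also do not settle the smaller class of pure autoregressions with independent errors. Under (C4), for unbounded $T<2p$, our proofs only place the worst-case order of $\log(1/\kappa)$ between $p^{1/3}$ and $p^{1/2}$. Finally, we have not identified the constants in the exponents, and the risk bound is proved for a series estimator rather than for smooth backfitting.

## 5. A GENERAL BOUND FOR SOLUTIONS OF ANALYTIC LINEAR SYSTEMS

The cube root in Theorem 1 comes from a family of linear systems that is known to be well conditioned at one parameter value only. The next theorem transfers this information to a point near the boundary of the parameter domain.

**THEOREM 3.** *Let $U(v)$ be a $D\times D$ matrix and $x(v)$ a vector, both analytic for $\operatorname{Re}v>0$. Suppose that the following conditions hold for positive continuous functions $\beta,\epsilon$ and constants $C_0$ and $v_0\ge1$.*

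*(B1) The $l$th row of $U(v)$ has norm at most $\beta(v)/l$, and the $l$th entry of $(I+U(v))x(v)$ has modulus at most $\epsilon(v)/l$.*

*(B2) $\beta(v)\le C_0(1+|v|^{-1})^{3/4}$ and $\beta(v_0)\le1/4$.*

*Then there is a constant $C_*$, depending only on $C_0$ and $v_0$, such that for $0<v_1\le1/7$*

$$\log|x(v_1)|\le\frac{C_*}{v_1}+\frac1{2\pi}\int_0^{2\pi}\log\epsilon\Big(v_1\frac{4+3e^{\mathrm i\theta}}{4-3e^{\mathrm i\theta}}\Big)\,d\theta.\tag{5.1}$$

The constant does not depend on $D$, and $I+U(v_1)$ may be singular. The proof uses Carleman's regularized determinant. The estimates that we need for it follow from Hadamard's inequality and are included.

## 6. PROOFS

We begin with two inequalities. The variables $g_j(Y_{t-j})-\langle g_j,q_{t-j}\rangle$, $j=p,\dots,1$, are martingale differences. By (C3) and $\int g_j=0$, their conditional variances are at least $b\|g_j\|^2$. Their sum is $G_t-\sum_j\langle g_j,q_{t-j}\rangle$. Hence

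$$\frac b2\sum_j\|g_j\|^2\le Q(g)+\mathcal E(g),\qquad \mathcal E(g)=\frac1T\sum_{t=1}^T\mathrm E\Big(\sum_j\langle g_j,q_{t-j}\rangle\Big)^2.\tag{6.1}$$

Next, let $\widetilde P$ have transition densities $\widetilde q_s$ with $\int\widetilde q_s^{\,2}/q_s\le a_s$ for constants $a_s$. By successive conditioning, the likelihood ratio has second moment at most $\prod_sa_s$. The Cauchy–Schwarz inequality gives

$$|\widetilde{\mathrm E}G_t-\mathrm EG_t|^2\le\operatorname{Var}(G_t)\prod_sa_s.\tag{6.2}$$

**Proof of Theorem 1: Lower Bound in (S1) and (S2).** Let $\sum_j\|g_j\|^2=1$ and write $Q=Q(g)$, $w_j=\int|g_j|$, and $k=\lceil\sqrt p\,\rceil$. Choose $t$ with $\operatorname{Var}(G_t)\le Q$.

For $r<p$ consider the block of lags $r<j\le\min(r+k,p)$. Define $P^\pm$ by replacing $q_{t-j}$, for $j$ in the block, with

$$1\pm\tfrac12\Big(\operatorname{sign}g_j-\int\operatorname{sign}g_j\Big).$$

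These densities take values in $[0,2]$, so (6.2) holds with $\prod a_s\le(2/b)^k$. The difference $\mathrm E^+g_j(Y_{t-j})-\mathrm E^-g_j(Y_{t-j})$ is zero for $j>r+k$ and equals $w_j$ in the block. For $j\le r$ it is at most $w_j/b$ in modulus. Therefore

$$\sum_{r<j\le\min(r+k,p)}w_j\le b^{-1}\sum_{j\le r}w_j+2(2/b)^{k/2}\sqrt Q.$$

Apply this for $r=0,k,2k,\dots$. There are at most $k$ blocks, so $\sum_jw_j\le e^{Ck}\sqrt Q$. Because $\mathcal E(g)\le b^{-2}(\sum_jw_j)^2$, inequality (6.1) gives $Q\ge ce^{-Ck}$.

**Proof of Theorem 1: Lower Bound in (S3).** Put $k=\lfloor p^{1/3}\rfloor$, so that $k^3\le p\le8k^3$. By the preceding proof we may assume that $k$ exceeds a sufficiently large constant.

Let $\phi_l(y)=\sqrt2\cos(\pi ly)$. By continuity of $Q$ it suffices to consider $g_j$ in the span of $\phi_1,\dots,\phi_D$ with $\sum_j\|g_j\|^2=1$, provided that no constant depends on $D$. Put $\|f\|_-^2=\sum_{l\ge1}l^{-2}|\langle f,\phi_l\rangle|^2$. Integration by parts and Bessel's inequality show that

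$$\sum_{l\ge1}l^2|\langle f,\phi_l\rangle|^2\le\operatorname{Lip}(f)^2.\tag{6.3}$$

Thus (6.1) and (C4) imply

$$b/2\le Q+L^2p\sum_j\|g_j\|_-^2.\tag{6.4}$$

Among $\lfloor T/(2p)\rfloor$ disjoint blocks of $2p$ consecutive periods, there is one on which the variances of the $G_t$ add up to at most $4pQ$. Shift time so that this block is $\{1,\dots,2p\}$.

*Step 1: Perturbing the process.* Define

$$\Xi(z)=\sum_{s\ge0}\xi_sz^s=(1-z)^{-1/3}\Big(1-\frac{kz}{k+1}\Big)^{-2/3}.$$

Comparison of coefficients with those of $(1-z)^{-1}$ gives $0\le\xi_s\le1$. By Parseval's identity,

$$\sum_s\xi_s^2\le C\int_0^\pi\theta^{-2/3}(\theta+1/k)^{-4/3}d\theta\le Ck.$$

Fix $l\le D$ and a complex number $\omega$ with $|\omega|=1$. Let the sequence $(\nu_s)$ be zero, the real part, or the imaginary part of $(\frac b2\xi_s\omega^s\phi_l)$. Replace $q_s$ by $1+\nu_s$ for $0\le s<k$, and by $q_s+\nu_s$ for $k\le s<2p$. These are densities because $|\nu_s|<b$ and $\int\nu_s=0$. Call the three resulting laws $P^{(0)},P^{(1)},P^{(2)}$. For each of them, (6.2) holds with

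$$\prod_sa_s\le(2/b)^k\prod_s(1+\xi_s^2)\le e^{Ck}.$$

Consider the complex measure

$$\mathcal M=\frac2b\big[P^{(1)}-P^{(0)}+\mathrm i(P^{(2)}-P^{(0)})\big].$$

Under $\mathcal M$ the marginal density of $Y_s$ vanishes for $s<0$. For $0\le s<2p$ it has the form $\xi_s\omega^s\phi_l+d_{ls}$, where $d_{ls}=0$ for $s<k$. For $s\ge k$, the function $d_{ls}$ is the corresponding combination of the expectations of $q_s$ under the three laws. Hence $\operatorname{Lip}(d_{ls})\le8L/b$.

Set $d_{ls}=0$ for $s\ge2p$, and define for all $t\ge1$

$$\rho_{lt}=\sum_{j\le\min(t,p)}\langle g_j,\ \xi_{t-j}\omega^{t-j}\phi_l+d_{l,t-j}\rangle.$$

For $t\le2p$ we have $\rho_{lt}=\int G_t\,d\mathcal M$. Since $\operatorname{Var}(G_t)\le4pQ$, inequality (6.2) gives $|\rho_{lt}|\le e^{C_1k}\sqrt Q$ for a constant $C_1$. For all $t$ we have $|\rho_{lt}|\le Cp$, by (6.3).

*Step 2: A linear system.* For $|z|<1$ put $\widetilde g(z)=\sum_j(z/\omega)^jg_j$ and $x_l=\langle\widetilde g(z),\phi_l\rangle/l$. Then $|x|=\|\widetilde g(z)\|_-$. Summing the definition of $\rho_{lt}$ gives

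$$\Xi(z)\langle\widetilde g(z),\phi_l\rangle+\sum_{s\ge k}(z/\omega)^s\langle\widetilde g(z),d_{ls}\rangle=\sum_{t\ge1}(z/\omega)^t\rho_{lt}.$$

After division by $l\,\Xi(z)$, the left side is the $l$th entry of $(I+U)x$, where

$$U_{lr}=\frac r{l\,\Xi(z)}\sum_{s\ge k}(z/\omega)^s\langle\phi_r,d_{ls}\rangle\qquad(1\le l,r\le D).$$

By (6.3) and $|1/\Xi|\le2$, the bounds in (B1) hold with

$$\beta=\frac{C|z|^k}{|\Xi(z)|(1-|z|)},\qquad\epsilon=C\,\frac{e^{C_1k}\sqrt Q+p|z|^{2p}}{1-|z|}.\tag{6.5}$$

*Step 3: A change of variable.* For $\operatorname{Re}v>0$ define, with principal branches,

$$w=\frac v{1+v^{1/12}},\qquad z=\frac k{k+w}.$$

Since $1/w=v^{-1}+v^{-11/12}$, we have $\operatorname{Re}(1/w)\ge c|v|^{-11/12}$. It follows that $\operatorname{Re}w>0$, that $0<|z|<1$, and that

$$\frac{|w|}{\operatorname{Re}w}\le C(1+|v|^{-1/12}),\qquad1+|w|^{-1}\le2(1+|v|^{-1}).$$

Moreover,

$$\frac1{|\Xi(z)|}\le\frac{|w|^{1/3}(1+|w|)^{2/3}}{|k+w|},\qquad1-|z|\ge\frac{\operatorname{Re}w}{|k+w|},\qquad|z|^k\le\frac1{1+\operatorname{Re}w}.$$

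Inserting these bounds in (6.5) yields

$$\beta\le\frac{C(1+|v|^{-1})^{3/4}}{1+\operatorname{Re}w}.$$

As $v\to\infty$ along the real axis, $w\to\infty$. Thus (B2) holds with $C_0$ and $v_0$ that depend only on $b$ and $L$.

*Step 4: Conclusion.* Take $C_*$ from Theorem 3, and fix $\Lambda\ge1$ with $\Lambda/4-C_*/\Lambda\ge1$. Put $v_1=\Lambda/k$, which is at most $1/7$ for large $k$.

On the circle in (5.1) we have $|v|\le7v_1\le1$ and $\operatorname{Re}v\ge v_1/7$. There $|v|/2\le|w|\le|v|$, and $\operatorname{Re}w\ge|w|^2\operatorname{Re}(1/v)\ge v_1/28$. Consequently, on this circle,

$$1-|z|\ge ck^{-2},\qquad|z|^{2p}\ge e^{-2p|w|/k}\ge e^{-112\Lambda k}.$$

Suppose that

$$e^{C_1k}\sqrt Q\le e^{-112\Lambda k}.\tag{6.6}$$

Then $\epsilon\le Ck^5|z|^{2p}$ on the circle. The function $\log|z|$ is harmonic, so its average in (5.1) equals $\log z_1$, where $z_1=z(v_1)$. Theorem 3 gives

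$$\Big\|\sum_j(z_1/\omega)^jg_j\Big\|_-\le Ck^5z_1^{2p}e^{C_*k/\Lambda}.$$

This holds for every $\omega$ on the unit circle. The average over $\omega$ of the squared left side is $\sum_jz_1^{2j}\|g_j\|_-^2$. Also $z_1^p\le e^{-\Lambda k/4}$, because $w(v_1)\ge v_1/2$ and $p\ge k^3$. Hence

$$\Big(\sum_j\|g_j\|_-^2\Big)^{1/2}\le Ck^5z_1^pe^{C_*k/\Lambda}\le Ck^5e^{-k}.$$

Together with (6.6), this contradicts (6.4) for large $k$. So (6.6) is false, and $Q\ge e^{-Ck}$.

**Proof of Theorem 1: Upper Bound.** In each setting we construct, for every integer $k\ge1$, a lag order $p_0\le Ck^{1/\alpha}$. Whenever $p_0\le p$, we also construct a law $P_0$ and functions $g_j$ with the following properties.

(E1) All $q_t$ have mean $1/2$ and variance $1/12$, and $|q_t-1|\le(1-b)/2$. In (S2) and (S3), also $\operatorname{Lip}(q_t)\le L/2$.

(E2) $\int g_j=0$, $g_j=0$ for $j>p_0$, $\sum_j(\|g_j\|_\infty+\|g_j''\|_\infty)\le C$, and $\|\sum_jg_j\|\ge c$.

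(E3) $\mathrm E_0G_t^2\le Ce^{-ck}$ for $1\le t\le T$.

By (E1), $P_0$ belongs to $\mathcal P$, with $m_j=0$ and $\eta_t=1/2$. By (E2), $\sum_j\|g_j\|^2\ge c/p_0$, so (E3) gives $\kappa\le Cp_0e^{-ck}$. There is a constant $c_0>0$ such that $k\le c_0p^\alpha$ implies $p_0\le p$. The upper bound follows with $k=\lfloor c_0p^\alpha\rfloor$. If this integer is zero, it follows from $\kappa\le1/b$.

*The common construction.* Fix a small $\delta>0$. Let $\tau(u)=u\chi(|u|)$, where $\chi$ is smooth, takes values in $[0,1]$, equals one on $[0,\delta]$, and vanishes on $[2\delta,\infty)$. We shall choose a scalar or vector function $\Psi$ and functions $V_u$, for $|u|\le2\delta$, such that

$$\int V_u\Psi=u,\qquad V_u\perp1,y,y^2,\qquad\|V_u\|_\infty\le C\delta.$$

Before time $1-p_0$, let the $Y_t$ be independent and uniform, and put $e_t=0$. From that time on, define recursively

$$q_t=1+V_{\tau(u_t)},\qquad e_t=\Psi(Y_t)-\tau(u_t),$$

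where $u_t$ is a linear function of the earlier $e_s$. The $e_t$ are martingale differences, and for $t\ge1-p_0$

$$\Psi(Y_t)=e_t+u_t+\Delta_t,\qquad|\Delta_t|\le|u_t|\,\mathbf 1(|u_t|>\delta).$$

We write $\mathsf B$ for the backshift operator and $W_M(z)=(z+\dots+z^M)/M$.

*Lipschitz transitions.* Let $\Psi$ be the Legendre polynomial of degree three on $[0,1]$, with $\|\Psi\|=1$, and let $V_u=u\Psi$. Then (E1) holds for small $\delta$.

Take a power series $H(z)=1+\sum_{s\ge1}h_sz^s$ with $\sum_{s\ge1}h_s^2\le C/k$, and put $u_t=\sum_{s\ge1}h_se_{t-s}$. The $e_t$ are bounded, so Azuma's inequality gives $P_0(|u_t|>x)\le2e^{-ckx^2}$. Thus $\mathrm E_0\Delta_t^2\le Ce^{-ck}$.

Take also a polynomial $A(z)=\sum_{j=1}^{p_0}A_jz^j$ with $A_j\ge0$ and $A(1)=1$, and put $g_j=A_j\Psi$. Then (E2) holds, and $G_t=(AH)(\mathsf B)e_t+A(\mathsf B)\Delta_t$. Since $e_s=0$ for $s<1-p_0$,

$$\mathrm E_0G_t^2\le C\sum_{s<p_0+T}(AH)_s^2+Ce^{-ck},\tag{6.7}$$

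where $(AH)_s$ is the coefficient of $z^s$ in $AH$. It remains to choose $A$ and $H$.

*Setting (S2).* Put $\gamma=e^{1/k}$, $p_0=Tk^2$, and

$$H(z)=\frac{1-\gamma z^T}{1-\gamma^{-1}z^T},\qquad A(z)=a\sum_{r=1}^{k^2}\gamma^{r-1}z^{rT}.$$

The condition $A(1)=1$ implies $a\le e^{1-k}$. We have $\sum_{s\ge1}h_s^2=\gamma^2-1\le C/k$, and

$$A(z)H(z)=\frac{az^T(1-e^kz^{p_0})}{1-\gamma^{-1}z^T}.$$

Below order $p_0+T$ this series has $k^2$ nonzero coefficients, each at most $a$. So (6.7) gives (E3).

*Setting (S3).* We adapt the filter of Güntürk (2003). For $0\le r<k$ put

$$n_r=1+r^2,\qquad\pi_r=\prod_{0\le l<k,\ l\ne r}\frac{n_l}{n_l-n_r},\qquad H_0(x)=1-\sum_r\pi_rx^{n_r}.$$

The product $\prod_{l\ne r}|l^2-r^2|$ equals $(k-1)!^2$ for $r=0$ and $(k-1-r)!\,(k-1+r)!/2$ otherwise. In both cases it is at least $(k-1)!^2/2$. Therefore

$$|\pi_r|\le\frac2{1+r^2}\prod_{l\ge1}(1+l^{-2}),\qquad\sum_r|\pi_r|\le C.$$

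By Lagrange interpolation, $\sum_r\pi_rf(n_r)=f(0)$ for every polynomial $f$ of degree less than $k$. Applied to falling factorials, this shows that $H_0$ has a zero of order at least $k$ at $1$. Since $n_r\le k^2$, Taylor's formula gives

$$|H_0(x)|\le Ck^{2k}|1-x|^k/k!\le C(ek|1-x|)^k\qquad(|x|\le1).$$

Now put $H=H_0\circ W_k$, $A=(W_{15k^2})^k$, and $p_0=15k^3$. Then $H(0)=1$, and $|H-1|\le C|W_k|$ on the unit circle. By Parseval's identity, $\sum_{s\ge1}h_s^2\le C/k$. On the unit circle we also have $|1-W_k(z)|\le k|1-z|$ and $|W_M(z)|\,|1-z|\le2/M$. Hence

$$|A(z)H(z)|\le C(2e/15)^k\le Ce^{-k}.$$

Parseval's identity and (6.7) give (E3). This example works for every $T$.

*Setting (S1).* Let $\psi_l(y)=\sqrt2\sin(2\pi3^ly)$ and $\Psi=(\psi_1,\dots,\psi_k)$. Consider the imaginary part of a Riesz product,

$$V_u^0=\delta\operatorname{Im}\prod_{l=1}^k(1+\mathrm iu_l\psi_l/\delta).$$

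For $|u|\le2\delta$ we have $|V_u^0|\le e^4\delta$. A nonempty sum of distinct powers of $3$ with coefficients in $\{\pm1,\pm2\}$ cannot vanish. So every nonempty product of distinct $\psi_l$ has integral zero, and it is orthogonal to $\psi_r$ unless it equals $\psi_r$. It follows that $\int V_u^0\Psi=u$.

Obtain $V_u$ by subtracting from $V_u^0$ the multiple of $\psi_0$ that makes it orthogonal to $y-1/2$. This multiple is $O(\delta)$, and the subtraction does not change the integral against $\Psi$. The function $V_u$ is odd about $1/2$, so it is also orthogonal to $1$ and $(y-1/2)^2$. Thus (E1) holds for small $\delta$.

With $e_{t,0}=0$, define the coordinates of $u_t$ by

$$u_{t,l}=-10\,W_M(\mathsf B)e_{t,l-1}\qquad(l=1,\dots,k).$$

The inequality $e^{as}\le\cosh a+s\sinh a$ for $|s|\le1$, together with the vanishing of the product integrals, gives $\int\exp(\lambda^\top\Psi)\le e^{|\lambda|^2}$ for $\lambda\in\mathbb R^k$. Since $q_t\le2$, every unit projection of $\Psi(Y_t)$ is conditionally sub-Gaussian with an absolute constant. After centering,

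$$\mathrm E_0[\exp(\lambda^\top e_t)\mid Y_s,\ s<t]\le e^{C|\lambda|^2}.$$

Chernoff's bound, applied on a $1/2$-net of the unit sphere with at most $5^k$ points, yields $P_0(|u_t|>x)\le5^ke^{-cMx^2}$. Choose $M$ to be a sufficiently large constant multiple of $k$. Then $\mathrm E_0|\Delta_t|^2\le Ce^{-k}$.

Put $p_0=kM$, and define the $g_j$ by collecting the terms of each lag in

$$G_t=\sum_{l=1}^k10^{-l}\,W_M(\mathsf B)^{k-l}\psi_l(Y_{t-1}).$$

The coefficients of $W_M^{k-l}$ are nonnegative and add up to one. Hence $\sum_jg_j=\sum_l10^{-l}\psi_l$, and $\|\psi_l''\|_\infty\le C9^l$ gives (E2). Substituting $\Psi(Y_s)=e_s+u_s+\Delta_s$ makes the sum telescope:

$$G_t=10^{-k}e_{t-1,k}+\sum_{l=1}^k10^{-l}\,W_M(\mathsf B)^{k-l}\Delta_{t-1,l}.$$

This proves (E3) and completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** Let $\kappa'$ be the infimum of $\|f\|_P^2/\sum_{j=0}^p\|f_j\|_P^2$ over sums $f=\sum_jf_j$ with $f_j\in\mathcal H_j$ not all zero. Minimization over $f_0$ and (C3) give $\kappa'\le\kappa/b$ and $\|f\|_P^2\ge b\kappa\sum_{j\ge1}\|f_j\|_P^2$. Also $\|f_0\|_P^2\le2\|f\|_P^2+2p\sum_{j\ge1}\|f_j\|_P^2$. Hence

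$$c\kappa/p\le\kappa'\le\kappa/b.$$

Summation is therefore an isomorphism from $\bigoplus_j\mathcal H_j$ onto $\mathcal H$. Its adjoint is $f\mapsto(\Pi_jf)_j$, and the inverses of the two maps have equal norms. Thus

$$\kappa'=\inf_{\|f\|_P=1}\sum_j\|\Pi_jf\|_P^2.$$

Let $\|f\|_P=1$. The squared lengths of the $p+1$ steps from $f$ to $Sf$ add up to $1-\|Sf\|_P^2$. Each $\Pi_j$ annihilates one of the iterates, so $\|\Pi_jf\|_P^2\le(p+1)(1-\|Sf\|_P^2)$. It follows that $\|S\|^2\le1-\kappa'/(p+1)^2$.

All factors of $S$ are contractions, so $\|f-S^af\|_P\le a\sum_j\|\Pi_jf\|_P$. It follows that $\|S^a\|\ge1-a\sqrt{(p+1)\kappa'}$. Both claims now follow from Theorem 1. ∎

**Proof of Theorem 2: Lower Bounds.** Let $P_0$ satisfy (E1). Let $m$ satisfy (C2), with $\sum_j\|m_j\|_\infty$ below a small constant. Put $\mu_t=\sum_jm_j(Y_{t-j})$. Define $P_m$ by adding to $q_t(y)$, for $t\ge1$, the function

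$$12\mu_t(y-\tfrac12)+180\mu_t^2\big[(y-\tfrac12)^2-\tfrac1{12}\big].$$

Here $q_t$ remains the same function of the history as under $P_0$. The new density has mean $1/2+\mu_t$ and variance $1/12$, so $P_m\in\mathcal P$. By the chain rule and the chi-square bound, the Kullback–Leibler divergence between two such panels satisfies

$$\operatorname{KL}(P_m^{\otimes n},P_{m'}^{\otimes n})\le Cn\sum_{t=1}^T\mathrm E_m(\mu_t-\mu_t')^2.\tag{6.8}$$

First let $P_0$ be the law of independent uniform variables, and let only $m_1$ be nonzero. Take $m_1$ to be a sum of $1/h$ disjoint smooth bumps with integral zero, width $h\asymp N^{-1/5}$, height $ch^2$, and arbitrary signs. By (6.8) and (C3), changing one sign gives divergence at most $CNh^5\le C$. By Assouad's lemma (Tsybakov, 2009, Ch. 2), every estimator gets a fixed expected proportion of the signs wrong for some sign vector. Thus $R$ and $R_+$ are at least $cN^{-2/5}$. This also proves the lower bounds when $c_0p^\alpha<1$.

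Otherwise take $P_0$ and $g$ satisfying (E1)–(E3), with $1\le k\le c_0p^\alpha$. Compare $m=0$ with $m'=\vartheta g$, where $\vartheta=c\min\{1,e^{ck}N^{-1/2}\}$. For small $c$, (6.8) and (E3) show that the divergence is bounded. By (E2), $\|m_+'\|\ge c\vartheta$, and $\|m_j'\|\ge c\vartheta k^{-3}$ for some $j$. Le Cam's two-point bound gives

$$R_+\ge c\vartheta,\qquad R\ge c\vartheta k^{-3}.$$

Choose $k=\min\{\lfloor c_0p^\alpha\rfloor,\lceil C\log N\rceil\}$ with $C$ large. The stated bounds follow, since $k^{-3}e^{ck}$ is bounded below by a multiple of $e^{ck/2}$.

**Proof of Theorem 2: Upper Bounds.** The bound $R_+\le pR$ is the triangle inequality. The conditional mean in (1.1) lies in $[0,1]$ and the lags have a positive density, so $\|m_j\|_\infty\le1$.

Choose orthonormal functions $\varphi_1,\varphi_2,\dots$ such that, for $K=2^{r+1}-1$, the first $K$ span the piecewise linear functions with integral zero on $2^r$ equal cells. For such $K$ we have $\sum_{l\le K}\varphi_l^2\le CK$, and the projection of $m_j$ has uniform error at most $CK^{-2}$. Take $J\le K$ of this form with

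$$J\asymp N^{1/5},\qquad K\asymp N^{3/14}.$$

Form $n'=\lfloor n/2\rfloor$ disjoint pairs of individuals. Let $\nabla$ denote the difference within a pair, divided by $\sqrt2$. This operation removes $\eta_t$. Regress $\nabla Y^{it}$ by least squares on

$$Z^{it}=\big(\nabla\varphi_l(Y^{i,t-j})\big)_{j\le p,\ l\le K}.$$

Define $\widehat m_j$ by keeping the first $J$ fitted coefficients of lag $j$ and projecting the resulting function onto the unit ball of $L_2[0,1]$. The projection does not increase the loss, and it bounds the loss by $2$.

Put

$$\widehat\Gamma=\frac1{n'T}\sum_{i,t}Z^{it}Z^{it\top},\qquad\Gamma=\mathrm E\widehat\Gamma,\qquad\zeta=\frac1{n'T}\sum_{i,t}Z^{it}\nabla\varepsilon^{it}.$$

The matrix $\Gamma$ represents $Q$ in the chosen basis, so $\Gamma\succeq\kappa I$. By (C1), $\mathrm E\zeta\zeta^\top=\sigma^2\Gamma/(n'T)$. In particular $\mathrm E|\zeta|^2\le CpK/N$.

The matrix $\widehat\Gamma$ is an average of $n'$ independent matrices with Frobenius norm at most $CpK$. The Marcinkiewicz–Zygmund inequality in Hilbert space and $n\ge N^{1/2}$ give

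$$\big(\mathrm E\|\widehat\Gamma-\Gamma\|_F^{12}\big)^{1/12}\le CpKn^{-1/2}\le CpN^{-1/28}.$$

Hence the event $\Omega=\{\|\widehat\Gamma-\Gamma\|_F\le\kappa/2\}$ fails with probability at most $C(p/\kappa)^{12}N^{-3/7}$.

On $\Omega$, the error in the fitted coefficients is

$$\Gamma^{-1}\zeta+(\widehat\Gamma^{-1}-\Gamma^{-1})\zeta+r_K.$$

Here $r_K$ is the vector of least squares coefficients of the approximation error, so $|r_K|\le C\kappa^{-1/2}pK^{-2}\le C\kappa^{-1/2}pN^{-3/7}$. By the Cauchy–Schwarz inequality, the middle term has expected norm on $\Omega$ at most

$$C\kappa^{-2}pN^{-1/28}(pK/N)^{1/2}\le C\kappa^{-2}p^{3/2}N^{-3/7}.$$

For the first term, let $\Sigma$ be the matrix of the quadratic form $\mathcal E$ in (6.1). Then $\Sigma\succeq0$ and $\Gamma+\Sigma\succeq(b/2)I$. Bessel's inequality and $\|q_t\|^2\le1/b$ give $\operatorname{tr}\Sigma\le p/b$. From

$$\Gamma^{-1}=(\Gamma+\Sigma)^{-1}+\Gamma^{-1}\Sigma(\Gamma+\Sigma)^{-1}$$

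we see that any $J$ diagonal entries of $\Gamma^{-1}$ add up to at most $C(J+p/\kappa)$. The $J$ retained coordinates of $\Gamma^{-1}\zeta$ therefore have total variance at most $C(J+p/\kappa)/N$.

Adding the truncation error $CJ^{-2}$ and using Theorem 1, we obtain

$$\mathrm E\|\widehat m_j-m_j\|\le CN^{-2/5}+Ce^{Cp^\alpha}N^{-3/7}.$$

Finally,

$$e^{Cp^\alpha}N^{-3/7}=(N^{-2/5})^{5/7}\big(e^{7Cp^\alpha/2}N^{-1/2}\big)^{2/7}\le N^{-2/5}+e^{7Cp^\alpha/2}N^{-1/2}.\qquad∎$$

**Proof of Corollary 2.** We have $\log n\le\log N\le2\log n$. With the constants of Theorem 2, choose $c_1$ so that $e^{Cp^\alpha}\le N^{1/10}$ in case (i). Choose $c_2$ so that $e^{cp^\alpha}\ge N^{1/2}$ in case (ii). ∎

**Proof of Theorem 3.** Put $F=\det(I+U)e^{-\operatorname{tr}U}$, which is analytic in $v$. For fixed $v$ let $y=(I+U)x/\epsilon$ and $a_l=(1+\beta)/l$. By (B1), the $l$th row of the augmented matrix $(I+U,\ y)$ has norm at most

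$$\min\big\{(1+2\operatorname{Re}U_{ll}+a_l^2)^{1/2},\ 1+a_l\big\}.$$

After multiplication by $e^{-\operatorname{Re}U_{ll}}$, this is at most $\exp(\min\{a_l^2/2,2a_l\})\le\exp(2a_l^{6/5})$. For any complex unit vector $\lambda$, column operations give

$$\det\begin{pmatrix}I+U&y\\ \lambda^\top&0\end{pmatrix}=-\det(I+U)\,\lambda^\top x/\epsilon.$$

Apply Hadamard's inequality to this matrix and to $I+U$. Since $\sum_ll^{-6/5}<\infty$, condition (B2) gives

$$\log\max\{|F|,\ |F||x|/\epsilon\}\le C(1+\beta)^{6/5}\le C_2\operatorname{Re}(1+v^{-9/10}),$$

where $C_2$ depends only on $C_0$. Thus the analytic function $f=F\exp[-C_2(1+v^{-9/10})]$ satisfies

$$|f|\le1,\qquad|f||x|\le\epsilon.\tag{6.9}$$

At $v_0$ the Frobenius norm of $U$ is less than $1/2$. The expansion $\log F=\sum_{r\ge2}(-1)^{r+1}\operatorname{tr}(U^r)/r$ gives $|F(v_0)|\ge e^{-1}$. Hence $\log|f(v_0)|\ge-1-2C_2$.

Pass to the unit disk by $u=(v-v_1)/(v+v_1)$. The image $u_0$ of $v_0$ satisfies $u_0\ge3/4$ and $\log(1/u_0)\ge2v_1/v_0$. Because $|f|\le1$, the three circles theorem yields

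$$\max_{|u|=1/2}\log|f|\ge-\frac{(1+2C_2)\log2}{\log(1/u_0)}\ge-\frac{(1+2C_2)v_0}{v_1}.$$

The function $\log|f|$ is subharmonic and nonpositive. At a point with $|u|=1/2$, the Poisson kernel of the circle $|u|=3/4$ is at least $1/5$. Therefore the mean of $\log|f|$ on that circle is at least $-C_*/v_1$, with $C_*=5(1+2C_2)v_0$.

The function $\log|x|$ is also subharmonic, so its value at $u=0$ is at most its mean on $|u|=3/4$. By (6.9), $\log|x|\le\log\epsilon-\log|f|$. Averaging this inequality over the circle gives (5.1). ∎
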